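# The Worst-Case Price of Turning Margins into Probabilities in Dense Output Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passerini, Pontil and Frasconi proposed to decode error correcting output codes by converting each margin into a conditional probability and multiplying the results. We determine what this likelihood decoder guarantees when the conversion is exact. For a ±1 code of length $S$ and distance $\rho$, with mean binary error at most $\epsilon<1/2$, its error is at most $(S/\rho)\Phi(\epsilon)$. Here $\Phi$ is the value of a convex program in four variables, and $\Phi(\epsilon)\sim\epsilon\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ as $\epsilon\to0$. For long balanced codes, including random dense codes, this bound (truncated at one) is asymptotically attained on problems where Hamming decoding never errs. If the signed log-odds are pairwise independent, the worst-case error on long Hadamard codes jumps from zero to one at a binary error $\epsilon^*<1/5$.

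We also construct a distribution on which Gaussian support vector machines, with a Hadamard code, fixed parameters and a large sample, have a zero leave-one-out bound, while likelihood decoding is always wrong. Finally, for decoders built from the separate margin distributions, we find the worst-case tradeoff between protection against dependent errors and the error exponent under independent ones.

**Keywords:** Error Correcting Output Codes, Calibration, Support Vector Machines, Lower Bounds.

## 1 Introduction and Notation

An error correcting output code [4] solves a problem with $Q$ classes by means of $S$ binary classifiers. We consider coding matrices $M\in\{-1,1\}^{Q\times S}$, without zero entries. Let $D(q,r)$ be the set of columns in which rows $q$ and $r$ differ, and let $\rho=\min_{q\ne r}|D(q,r)|\ge1$. An example of class $Y$ has code bits $O_s=m_{Ys}$, and classifier $s$ returns a margin $f_s$. We call the joint law of $(Y,f_1,\dots,f_S)$ a *problem*.

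Margins of different classifiers need not be on the same scale. For this reason Passerini, Pontil and Frasconi [12] introduced *likelihood decoding*, which predicts
$$\arg\max_q\ \prod_{s=1}^S P(O_s=m_{qs}\mid f_s).\tag{1}$$
They derive this rule by assuming that $f_s$ carries all the information about $O_s$ and that the bits are conditionally independent. They estimate each factor by a sigmoid [13], and suggest that better estimates would improve the results for dense codes. They also tune the kernel with a leave-one-out (LOO) bound proved for linear decoding. We ask how far better estimates can take this method. What does (1) guarantee when every factor is exact?

Let $\sigma(z)=1/(1+e^{-z})$. Define the log-odds $z_s\in[-\infty,\infty]$, the signed log-odds $u_s$ and the binary errors by
$$\sigma(z_s)=P(O_s=1\mid f_s),\qquad u_s=O_sz_s,\qquad \epsilon_s=\mathbb E\,\sigma(-|z_s|),\qquad \bar\epsilon=\frac1S\sum_s\epsilon_s.$$
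Let $R_L$ be the error of (1). Let $R_H$ be the error of Hamming decoding, which maximizes $\sum_s m_{qs}\operatorname{sign}(z_s)$. Ties count as errors.

It is known that $R_H\le2S\bar\epsilon/\rho$ [5, 1]. The loss-based bound of Allwein, Schapire and Singer [1], combined with Fano's inequality, gives $R_L\le(S/\rho)H_2(\bar\epsilon)$, where $H_2$ is the binary entropy. This leaves open whether exact probabilities do at least as well as their signs. The sensitivity of product rules found in [8] concerns estimation error, which is absent here.

The closest recent work is by Kumoi [9]. When the classifiers return the full posteriors $P(O_s\mid\mathbf x)$, he shows that product decoding preserves the posterior order exactly for unions of $n$-vs-rest codes. He also exhibits reversals on Hadamard codes with a posterior gap of about $0.018$. Kumoi et al. [10] add Gaussian noise to these log-odds and obtain error exponents. We assume only that each probability is correct given its own margin, which is what fitting a function of $f_s$ aims at. Unknown dependence between individually correct forecasts has been studied in other decision problems [2, 3].

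In Section 2 we bound $R_L$ through an explicit function $\Phi$. In Section 3 we show that the bound is asymptotically exact for long balanced codes. On these codes the worst case of likelihood decoding exceeds that of Hamming decoding by a factor that is unbounded as $\bar\epsilon\to0$. In Section 4 we reproduce the failure with the training procedure of [12] on a Hadamard code. In Section 5 we show that any repair based on the separate margin distributions loses part of the error exponent on some problems with independent margins, and we determine how much.

## 2 Error Bounds Based on Conditional Probabilities

For a probability vector $p=(p_1,p_2,p_3,p_4)$, let
$$J(p)=p_1\ln\frac{p_1}{p_4}+p_2\ln\frac{p_2}{p_3}+p_3\ln\frac{p_3}{p_2},$$
with $0\ln(0/y)=0$ and $x\ln(x/0)=+\infty$ for $x>0$. This function is convex and lower semicontinuous. For $0<\epsilon\le1/2$ define
$$\Phi(\epsilon)=\max\{p_1+p_2+p_3:\ p_1+p_2\le\epsilon,\ J(p)\le0\}.\tag{2}$$
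The four masses describe outputs that are confidently wrong, hesitantly wrong, hesitantly right and confidently right. The condition $J(p)\le0$ says that the first three kinds together give no net evidence for the true class.

**Theorem 1.** *For each $\epsilon\in(0,1/2)$ there is $c=c(\epsilon)>0$ such that the following hold for every ±1 code and every problem with $\bar\epsilon\le\epsilon$.*

*(a) $R_L\le(S/\rho)\,\Phi(\epsilon)$.*

*(b) If $u_1,\dots,u_S$ are pairwise independent and $\Phi(\epsilon)<\rho/S$, then*
$$R_L\le\frac{(1+c)^2}{S\,(\rho/S-\Phi(\epsilon))^2}.$$

The proof uses some properties of the program (2).

**Lemma 2.1.** *On $(0,1/2)$ the following hold.*

*(i) $\Phi$ is continuous and strictly increasing, and $2\epsilon<\Phi(\epsilon)<1$.*

*(ii) For each $\epsilon$ there is $c>0$ such that $p_1+p_2+p_3-cJ(p)\le\Phi(\epsilon)$ whenever $p_1+p_2\le\epsilon$.*

*(iii) With $L=\ln(1/\epsilon)$, we have $\Phi(\epsilon)=(1+o(1))\,\epsilon L/\ln L$ as $\epsilon\to0$.*

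*(iv) The equation $\Phi(\epsilon^*)=1/2$ has a unique solution, and $\epsilon^*<1/5$.*

**Proof.** (i) For small $x>0$, the vector $(x,\epsilon-x,\epsilon,1-2\epsilon)$ has objective value $2\epsilon$ and
$$J=x\ln\frac{x\epsilon}{(1-2\epsilon)(\epsilon-x)}<0.\tag{3}$$
Moving a little mass from $p_4$ to $p_3$ shows that $\Phi(\epsilon)>2\epsilon$. If $p_4=0$, then $J\le0$ forces $p=(0,\frac12,\frac12,0)$. Hence $\Phi(\epsilon)<1=\Phi(1/2)$. The constraints are jointly convex in $(p,\epsilon)$, so $\Phi$ is concave. Continuity and strict monotonicity follow.

(ii) By (3), Slater's condition holds for the constraint $J\le0$, so this constraint has a Lagrange multiplier $c\ge0$. The vector $(0,\epsilon,1-\epsilon,0)$ has finite $J$ and objective value $1>\Phi(\epsilon)$. Therefore $c>0$.

(iii) The condition $J\le0$ reads
$$(p_3-p_2)\ln(p_3/p_2)\le p_1\ln(p_4/p_1).$$
For $\epsilon\le1/e$ the right side is at most $\epsilon L$. If $v=p_3/\epsilon>1$, the left side is at least $\epsilon(v-1)\ln v$. Thus $v\le(1+o(1))L/\ln L$, and the objective is at most $\epsilon(v+1)$.

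Conversely, fix $\eta\in(0,1)$ and take $p_2=\epsilon/\ln L$, $p_1=\epsilon-p_2$ and $p_3=(1-\eta)\epsilon L/\ln L$. The left side is at most $(1-\eta)\epsilon L$ and the right side is $(1-o(1))\epsilon L$. This vector is therefore feasible for small $\epsilon$.

(iv) The vector $(0.04,0.16,0.31,0.49)$ is feasible for $\epsilon=1/5$, because $0.15\ln(31/16)<0.1<0.04\ln(49/4)$. So $\Phi(1/5)\ge0.51$, and the claim follows from (i) and (iii). □

Numerically $\epsilon^*\approx0.195$. We do not use this value in any proof.

**Proof of Theorem 1.** Given $|z_s|=a\in(0,\infty)$, the variable $u_s$ equals $a$ with probability $\sigma(a)$ and $-a$ with probability $e^{-a}\sigma(a)$. Also $u_s>-\infty$ almost surely. Hence, for Borel sets $T\subseteq\mathbb R$,
$$\mathbb E[e^{-u_s};\,u_s\in T]=P(u_s\in-T),\qquad \epsilon_s=P(u_s<0)+\tfrac12P(u_s=0).\tag{4}$$
The first identity is the symmetry condition for log-likelihood ratios used in coding theory [16].

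Let $U=u_s$ for an independent uniform column $s$. Then (4) holds for $U$, with $\bar\epsilon$ in place of $\epsilon_s$. Take $c$ from Lemma 2.1(ii). Let $T_1,\dots,T_4$ be the events that $U$ lies in
$$(-\infty,-1/c],\qquad(-1/c,0),\qquad(0,1/c),\qquad[1/c,\infty],$$
with the event $U=0$ divided between $T_2$ and $T_3$ by a fair coin. Put $p_i=P(T_i)$, so that $p_1+p_2=\bar\epsilon$.

For $i\le3$, (4) gives $\mathbb E[e^{-U};T_i]\le p_{5-i}$. By Jensen's inequality, $\mathbb E[U;T_i]\ge p_i\ln(p_i/p_{5-i})$. Consequently
$$\frac1S\sum_s\mathbb E(1-cu_s)_+=\sum_{i\le3}\big(p_i-c\,\mathbb E[U;T_i]\big)\le p_1+p_2+p_3-cJ(p)\le\Phi(\epsilon).\tag{5}$$

We finish with the counting argument of [1]. The ratio of the products (1) for classes $r$ and $Y$ is $\exp(-\sum_{s\in D(Y,r)}u_s)$. An error therefore implies $\sum_{s\in D(Y,r)}u_s\le0$ for some $r\ne Y$, and then
$$Z:=\sum_s(1-cu_s)_+\ \ge\sum_{s\in D(Y,r)}(1-cu_s)\ \ge\ \rho.$$
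Markov's inequality and (5) prove (a).

By (4), $\mathbb E[u_s^2;u_s<0]\le\sup_{a>0}a^2e^{-a}<1$, so $\mathbb E(1-cu_s)_+^2\le(1+c)^2$. Under pairwise independence $\operatorname{Var}Z\le S(1+c)^2$, and Chebyshev's inequality proves (b). □

## 3 Worst-Case Comparison with Hamming Decoding

Call a sequence of codes with $Q,S\to\infty$ *balanced* if, uniformly, each column has $(\frac12+o(1))Q$ positive entries and each pair of rows is at distance $(\frac12+o(1))S$. A code has *strength $j$* if every $j$ columns take each sign pattern on equally many rows. Three families are relevant.

- Matrices of independent random signs with $3Q$ columns, the length used in [12], are balanced with high probability, by Hoeffding's inequality and a union bound.
- The Hadamard code $m_{qs}=(-1)^{q\cdot s}$, with $q\in\mathbb F_2^k$ and $s\in\mathbb F_2^k\setminus\{0\}$, is balanced and has strength 2.
- For fixed $j$ and large $m$, the dual of the BCH code of length $2^m-1$ and designed distance $2j+1$ has strength $2j$. Its nonzero weights are within $(j-1)2^{m/2}$ of $2^{m-1}$ [11, Chapters 5 and 9], so it is balanced.

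**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and a balanced sequence of codes. For all sufficiently late codes there are problems as follows, with equally likely classes, exact sigmoids $P(O_s=1\mid f_s)=\sigma(f_s)$, and every $\epsilon_s<\epsilon$.*

*(a) For any fixed $\mu\in(0,1]$ with $\mu<2\Phi(\epsilon)$, there are problems with $R_H=0$ and $R_L=\mu$.*

*(b) If $\epsilon>\epsilon^*$ and the codes have strength $j$, there are problems in which any $j$ of the pairs $(O_s,f_s)$ are independent, while $R_H\to0$ and $R_L\to1$.*

The construction places the lowest signed log-odds on the same inputs, as in worst-case risk aggregation [14]. It must also place them on the columns that separate two codewords, and keep every column calibrated.

**Proof.** *Choice of masses.* Let $p^*$ attain (2). By Lemma 2.1(i), $p_3^*>p_1^*+p_2^*$. The last two terms of $J(p^*)$ then have a positive sum, so $J(p^*)\le0$ forces $p_2^*>0$ and $p_4^*>p_1^*>0$.

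Put $\theta=\mu/(2\Phi(\epsilon))<1$ and $p=(\theta p_1^*,\theta p_2^*,\theta p_3^*,1-\mu/2)$. Since $p_4>\theta p_4^*$, we have $J(p)<\theta J(p^*)$. Thus
$$J(p)<0,\qquad p_1+p_2<\min(\epsilon,p_3),\qquad p_1+p_2+p_3=\mu/2.\tag{6}$$
The numbers $a=\ln(p_3/p_2)$ and $b=\ln(p_4/p_1)$ are positive.

*The problem.* Draw the following independently:

- two uniform classes $Y$ and $r$;
- for each column, a value $\xi_s\in\{1,2,3\}$ with $P(\xi_s=i)=2p_i/\mu$;
- a coin that declares the input *active* with probability $\mu$.

Column $s$ has *state* $\xi_s$ if the input is active and $s\in D(Y,r)$. Otherwise it has state 4. The column reports a sign and a confidence. The sign is $-O_s$ in states 1 and 2, and $O_s$ in states 3 and 4. The confidence is high in states 1 and 4, and low in states 2 and 3.

Let $\mathcal T$ be the event that $r\ne Y$ and that, for each $i$, the fraction of $s\in D(Y,r)$ with $\xi_s=i$ is within $S^{-1/4}$ of $2p_i/\mu$. By Chebyshev's inequality, $P(\mathcal T\mid Y)\to1$ uniformly. For (a), condition $(r,\xi)$ on $\mathcal T$, separately for each value of $Y$. For (b), take $\mu=1$, which is allowed because $\epsilon>\epsilon^*$, and do not condition.

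In both cases, define $f_s$ to be the log-odds of $O_s$ given the report of column $s$. By the tower property, $z_s=f_s$.

*The errors.* Balance gives $P(O_s=1)\to1/2$. It also implies that the law of the state of column $s$, given $Y$, tends to $p$, uniformly in $s$ and $Y$. By Bayes' rule, $u_s$ equals $-b,-a,a,b$ in states $1,2,3,4$ respectively, up to a uniform $o(1)$. In particular $\epsilon_s\to p_1+p_2<\epsilon$.

On inactive inputs every $u_s$ is positive, so both decoders are right. On active inputs in $\mathcal T$, with $D=D(Y,r)$,
$$\sum_{s\in D}u_s=|D|\Big(\frac{2J(p)}{\mu}+o(1)\Big),\qquad \#\{s:u_s<0\}=|D|\Big(\frac{p_1+p_2}{p_1+p_2+p_3}+o(1)\Big).$$
Both $|D|$ and $\rho$ equal $(\frac12+o(1))S$. By (6) there is a constant $\nu>0$ such that, for all late codes,
$$\sum_{s\in D}u_s\le-\nu S,\qquad\#\{s:u_s<0\}\le\rho/2-\nu S.\tag{7}$$
So likelihood decoding strictly prefers $r$ to $Y$, while Hamming decoding returns $Y$. This proves (a) and the limits in (b).

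Finally, in (b) the pair $(O_s,f_s)$ is a function of $(m_{Ys},m_{rs},\xi_s)$. Any $j$ of these triples are independent when the code has strength $j$. □

Theorems 1 and 2 together give the exact limits.

**Corollary 3.1.** *Fix $\epsilon\in(0,1/2)$. Along any balanced sequence of codes,*
$$\sup_{\bar\epsilon\le\epsilon}R_L\ \longrightarrow\ \min\{1,\,2\Phi(\epsilon)\}.$$
*Suppose that the codes also have strength 2, and restrict the supremum to problems with pairwise independent $u_s$. Then the limit is 0 for $\epsilon<\epsilon^*$ and 1 for $\epsilon>\epsilon^*$.*

For comparison, a Hamming error requires $\sum_s(1-\operatorname{sign}u_s)\ge\rho$, and this sum has mean $2S\bar\epsilon$. On balanced codes, therefore, $R_H\le(4+o(1))\epsilon$. Under pairwise independence, $R_H\to0$ for every $\epsilon<1/4$. Using exact probabilities thus lowers the tolerable binary error from at least $1/4$ to below $1/5$.

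In Theorem 2(b), the factorization assumed in [12] holds exactly on every set $I$ of at most $j$ columns:
$$P(O_s=o_s,\ s\in I\mid f_s,\ s\in I)=\prod_{s\in I}P(O_s=o_s\mid f_s).$$
Checking it on groups of any fixed size therefore cannot rule out the failure.

Balance is not needed for the unbounded gap. In any code, put equal mass on two classes at distance $\rho$, and let $r$ always be the other class. For $\epsilon'\in(0,1/2)$, choose $p$ as above for $\epsilon'$, with $\theta$ close to one, and activate inputs with probability $p_1+p_2+p_3$. For large $\rho$, the same proof gives $R_H=0$, $\bar\epsilon\le\epsilon'\rho/S$, and $R_L$ arbitrarily close to $\Phi(\epsilon')$.

## 4 An Example with Kernel Machines

The margins in Section 3 were specified directly. We now obtain them by training machines that share one kernel and one sample.

### 4.1 Background on the Training Procedure

Let $K(\mathbf x,\mathbf x')=e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$. Given $\ell$ examples, the support vector machine (SVM) for column $s$ minimizes
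$$\frac1\ell\sum_i\big(1-m_{y_is}f(\mathbf x_i)\big)_++\lambda\|f\|_K^2.\tag{8}$$
The solution has the form $f_s=\sum_i\alpha_i^sm_{y_is}K(\mathbf x_i,\cdot)$, with $0\le\alpha_i^s\le1/(2\lambda\ell)$. As in [12], a sigmoid $\sigma(A_sf_s+B_s)$ is fitted by maximum likelihood to the outputs of 3-fold cross validation and substituted in (1). We use the same $\lambda$ and $\gamma$ in each fold.

Linear decoding maximizes $\sum_sm_{qs}f_s$, and soft-margin decoding minimizes $\sum_s(1-m_{qs}f_s)_+$. The LOO bound of [12, Theorem 1], which builds on [6], is the fraction of examples $i$ for which some $r\ne y_i$ satisfies
$$\sum_{s\in D(y_i,r)}\big(m_{y_is}f_s(\mathbf x_i)-\alpha_i^sK(\mathbf x_i,\mathbf x_i)\big)\le0.\tag{9}$$

### 4.2 Failure at a Zero Leave-One-Out Bound

**Theorem 3.** *Fix $\lambda,\gamma,\eta>0$, $\epsilon\in(0,1/2)$, and $\mu\in(0,1]$ with $\mu<2\Phi(\epsilon)$. For every sufficiently long Hadamard code there is a finitely supported distribution on $\mathbb R^S\times\{1,\dots,Q\}$ such that, with probability tending to one as the size $\ell$ of an i.i.d. sample grows:*

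*(i) every binary SVM has test error below $\epsilon$;*

*(ii) on the support, each fitted sigmoid is uniformly within $\eta$ of an exactly calibrated probability;*

*(iii) Hamming, linear and soft-margin decoding have zero test error, and the LOO bound is zero;*

*(iv) likelihood decoding has test error at least $\mu$.*

*In particular, one may take $\epsilon=1/5$ and $\mu=1$.*

**Proof.** *Target outputs.* Start from the problem of Theorem 2(a), with $Q=2^k$. The set $D(Y,r)$ depends only on $Y+r$, so the vector of states is independent of $Y$. Since $O_s$ is a fair sign, $u_s$ is a function of the state of column $s$. Hence $u=(u_s)$ is independent of $Y$.

Let $W$ consist of the columns $s\in\mathbb F_2^k$ with one or two nonzero coordinates. We replace the outputs on $W$. Independently of everything else, choose a uniform member of $W$ and give it $u_s=-\ln(|W|-1)$. Give the other members $u_s=\ln(|W|-1)$.

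The values $z_s=O_su_s$ remain exact log-odds, and the new columns have error $1/|W|<\epsilon$. The left sides of (7) change by $O(k^2\ln k)=o(S)$. So for large $k$, fewer than $\rho/2$ signs are ever wrong, and $\sum_{s\in D(Y,r)}u_s<0$ on active inputs.

If $q+q'$ has $i\ge1$ nonzero coordinates, then $|W\cap D(q,q')|=i(k+1-i)\ge k\ge3$. Only one column of $W$ is wrong, so $\sum_{s\in W\cap D(q,q')}u_s>0$. Set $\omega_s=1$ on $W$, and let $\omega_s$ be a sufficiently small positive number elsewhere. Then, throughout the finite support,
$$\sum_{s\in D(q,q')}\omega_su_s>0\qquad\text{for all }q\ne q'.\tag{10}$$

*Inputs.* By (4), $\mathbb Eu_s=\mathbb E[u_s(1-e^{-u_s});u_s>0]>0$. For a small $\tau>0$, define the input $\mathbf x$ by
$$x_s=\tau\sqrt{\omega_s/\mathbb Eu_s}\ z_s.$$
With primes denoting an independent copy, let $F_s(\mathbf x)=\frac1{2\lambda}\mathbb E'[O_s'K(\mathbf x',\mathbf x)]$.

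The columns of $M$ have mean zero and are orthogonal, and $u'$ is independent of $Y'$. Therefore $\mathbb EO_s'=0$, $\mathbb E[O_s'\|\mathbf x'\|^2]=0$, and $\mathbb E[O_s'x_{s'}']=0$ for $s'\ne s$. Expanding the kernel, as in the wide-kernel limit of [7], gives
$$F_s(\mathbf x)=\frac\gamma\lambda\,\mathbb E[O_s'x_s']\,x_s+O(\tau^4)=w_s\big(z_s+O(\tau^2)\big),\qquad w_s=\frac{\gamma\tau^2\omega_s}{\lambda}.\tag{11}$$
This holds uniformly on the support as $\tau\to0$, with the code and the weights $\omega_s$ fixed.

*Training.* Take $\tau$ so small that $|F_s|<1/2$ on the support. Replacing $(1-v)_+$ by $1-v$ in (8) gives a lower bound on the objective. This lower bound is minimized by
$$\hat F_s=\frac1{2\lambda\ell}\sum_im_{y_is}K(\mathbf x_i,\cdot).$$
If $|\hat F_s|<1$ on the sample, the two objectives agree at $\hat F_s$, so $\hat F_s$ is the SVM. By the law of large numbers, the full machine and the three cross validation machines all converge to $F_s$ on the support. By (11), their outputs divided by $w_s$ are uniformly as close to $z_s$ as we wish, with probability tending to one, once $\tau$ is small enough.

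*Sigmoids.* Express each slope in these rescaled outputs. The mean log-likelihood is concave in $(A,B)$. For small $\tau$ and large $\ell$, it is arbitrarily close on any fixed compact set to
$$\mathbb E\ln\sigma\big(O_s(Az_s+B)\big).$$
This function is strictly concave because $z_s$ is not constant. Its maximum is at $(1,0)$ because $z_s$ is the exact log-odds. A concave function that is close enough to it on a disc around $(1,0)$ has all its maximizers in that disc. Thus the fitted log-odds are also uniformly as close to $z_s$ as we wish.

*Decoding.* Fix $\tau$ small enough to give (ii) and to preserve the signs of the $z_s$ and the finitely many strict inequalities above. The signs give (i) and the claim for Hamming decoding. The inequality $\sum_{s\in D(Y,r)}u_s<0$ on active inputs gives (iv).

Inequality (10) shows that linear decoding is always right, with a margin bounded away from zero as $\ell\to\infty$. Soft-margin decoding agrees with it because $|f_s|<1$. Finally, $\alpha_i^s\le1/(2\lambda\ell)\to0$, so no example satisfies (9). □

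In this example $\gamma$ is a global minimizer of the LOO bound. That bound therefore cannot be carried over unchanged to likelihood decoding, even when the sigmoids are nearly exact. Linear decoding succeeds here because a few accurate machines have a larger output range, and calibration removes this difference in scale. Note that the machines are strongly regularized relative to the spread of the inputs, and every example is a support vector.

## 5 Limits of Other Decoding Functions

Could another decoder combine the guarantee of Hamming decoding with the accuracy of likelihood decoding on independent margins?

Fix a code. A *scheme* is any rule that chooses a possibly randomized decoder from the $S$ separate laws of the pairs $(Y,f_s)$. This covers every way of calibrating the columns one at a time. A scheme has *protection $\kappa$* if its error is at most $S\bar\epsilon/\kappa$ on every problem. By Markov's inequality, always correcting $t$ binary errors gives protection $t+1$. Hamming decoding has protection $\rho/2$.

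A problem is *memoryless* if, given $Y$, the margins are independent and the law of $f_s$ depends only on $O_s$. The following tradeoff is similar in spirit to the one between security and efficiency in Byzantine detection [15].

**Theorem 4.** *Fix a ±1 code, an integer $1\le t<\rho/2$, and $\kappa\in(t,t+1)$.*

*(a) For every scheme with protection $\kappa$ there are $c_1>0$ and memoryless problems, supported on two equally likely classes, such that $0<R_L\to0$ and the scheme has error at least $c_1R_L^{1-t/\rho}$.*

*(b) Some scheme with protection $\kappa$ has error at most $c_2R_L^{1-t/\rho}$ on every memoryless problem. The constant $c_2$ depends only on $M$, $\kappa$ and the smallest nonzero class probability $\pi$.*

**Proof.** (a) Give probability $1/2$ to each of two classes $q,r$ at distance $\rho$. Let $D=D(q,r)$ and choose $I\subset D$ with $|I|=t$. Fix $\eta\in(0,1)$ with $t+\rho\eta<\kappa$, and let $h$ be small. Each column outputs $f_s=O_s$, with two kinds of exceptions:

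- for $s\in I$, the output is $m_{rs}$ with probability $h$ under class $q$;
- for $s\in D\setminus I$, the output is $0$ with probability $h$ under $q$, and with probability $\eta h$ under $r$.

Then $S\bar\epsilon\le h(t+\rho\eta)/2$. Let $\mathbf f^\circ$ be the output vector under $q$ when all $\rho$ exceptions occur.

Consider two problems with these marginal laws. In the first, the exceptions under $q$ all occur together. The second is memoryless. The scheme chooses the same decoder for both. Let $\theta$ be its probability of answering $q$ at $\mathbf f^\circ$.

Protection on the first problem gives $(1-\theta)h/2\le h(t+\rho\eta)/(2\kappa)$. Hence $\theta\ge1-(t+\rho\eta)/\kappa>0$. On the memoryless problem the scheme therefore has error at least $\theta(\eta h)^{\rho-t}/2$.

Every class other than $q$ and $r$ differs from them outside $D$, so its product (1) is zero. At any possible output other than $\mathbf f^\circ$, the product of the wrong member of $\{q,r\}$ is also zero. At $\mathbf f^\circ$, the ratio of the products of $r$ and $q$ is $h^{-t}\eta^{\rho-t}$, which exceeds one for small $h$. Thus $R_L=h^\rho/2$ on the memoryless problem. Letting $h\to0$ proves (a).

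(b) If $\bar\epsilon=0$, use Hamming decoding. Otherwise put
$$\delta=\bar\epsilon\Big(\frac1\kappa-\frac1{t+1}\Big)\in(0,1).$$
Predict each bit by the sign of $z_s$, choosing $+1$ at zero. Look for a class of positive probability whose codeword differs from these predictions in at most $t$ columns, all of which have $|z_s|\le\ln(1/\delta)$. There is at most one such class, since $t<\rho/2$. Return it if it exists, and use likelihood decoding otherwise.

An error requires either $t+1$ wrong bits or some $u_s<-\ln(1/\delta)$. By Markov's inequality and (4), its probability is at most $S\bar\epsilon/(t+1)+S\delta=S\bar\epsilon/\kappa$. So the scheme has protection $\kappa$.

Now let the problem be memoryless, and write $P_q$ for the law of the margins given $Y=q$. For distinct classes $q,r$ of positive probability, let $\Omega$ be the set of outputs on which the first step returns $q$ while $r$ uniquely maximizes (1). We bound $P_r(\Omega)$ in two ways.

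First, on $\Omega$ at least $\rho-t$ predicted bits disagree with row $r$. Under $P_r$ such disagreements are independent, with probabilities at most $\epsilon_s/\pi$. Hence
$$P_r(\Omega)\le(S\bar\epsilon/\pi)^{\rho-t}.\tag{12}$$

Second, the law of $f_s$ given $O_s=o$ has density $\sigma(oz_s)/P(O_s=o)$ with respect to the law of $f_s$. On $\Omega$ we have $\sigma(m_{rs}z_s)\le\sigma(m_{qs}z_s)$, except in at most $t$ columns where the ratio is at most $1/\delta$. Also $\pi P_q(\Omega)\le R_L$. Therefore
$$P_r(\Omega)\le\pi^{-S}\delta^{-t}P_q(\Omega)\le\pi^{-S-1}\delta^{-t}R_L.\tag{13}$$

Take the geometric mean of (12) and (13), with weights $t/\rho$ and $1-t/\rho$. The powers of $\bar\epsilon$ cancel, leaving a constant times $R_L^{1-t/\rho}$. Every error of the scheme is either a likelihood error or arises from one of these sets. Summing over $q$ and $r$ proves (b). □

Taking $t=1$ shows that likelihood decoding has no protection above 1 on any code with $\rho\ge3$. In the sense of this definition, it does not correct even one error. At the other extreme, any scheme with the guarantee of Hamming decoding loses almost half of the error exponent on some memoryless problems, when $\rho$ is large.

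## 6 Conclusions

On long balanced codes, likelihood decoding with exact conditional probabilities has limiting worst-case error $\min\{1,2\Phi(\epsilon)\}$. Replacing the sigmoid by a more accurate estimate cannot improve this guarantee, because the sigmoid is already exact in the extremal problems. The failure also occurs for trained Gaussian SVMs at a zero of the LOO bound. Other decoders built from the separate margin distributions can avoid it, at the cost given in Theorem 4.

These are worst-case results for codes without zero entries. They are consistent with the gains measured in [12], and they do not cover all-pairs codes.
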